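\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\esssup}{\mathop{\rm ess\,sup}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{An Exact Characterization of Weighted Quadratic Stability
for Coupled Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what Lyapunov functions of the form
$\int z^\top P(x)z\,dx$ can prove about a linear coupled parabolic system.
The system has a constant coercive diffusion matrix, a bounded measurable
reaction matrix, and Dirichlet conditions on a bounded open set of any
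dimension. The infimum of the growth rates certified by such functions
equals the worst growth rate of finite networks of copies of the system
under time-invariant, space-dependent, doubly stochastic coupling.
This rate is positive if and only if a single copy can be made
exponentially unstable by space-dependent, time-periodic exchange with
finitely many immobile reservoirs, with all components exchanged alike.
No integral or supremum functional whose density is derivative-free and
comparable to a power of the norm certifies a better rate.
On Lipschitz domains, polynomial weights suffice, and the rate is negative
if and only if some member of a sequence of finite systems of linear matrix
inequalities is feasible.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^m$ be a nonempty bounded open set. Our object is the
coupled parabolic system
\begin{equation}\label{eq:pde}
\begin{cases}
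\partial_t z=Lz:=A\Delta z+B(x)z & \text{in }\Omega\times(0,\infty)\\
z=0 & \text{on }\partial\Omega\times(0,\infty)\\
z(\cdot,0)=z^0\in L^2(\Omega)^n,
\end{cases}
\end{equation}
where $A\in\R^{n\times n}$ satisfies $A+A^\top\succ0$ and
$B\in L^\infty(\Omega)^{n\times n}$. A common way to prove its stability
is to find a matrix weight $P$ for which
\begin{equation}\label{eq:V}
V_P(z):=\int_\Omega z(x)^\top P(x)z(x)\,dx
\end{equation}
decays along solutions. We ask when such a weight exists, and what its
absence says about the system.

Wakaiki \cite{Wakaiki} derived linear matrix inequalities (LMIs) for
constant and piecewise linear weights, and observed numerically that the
latter do better but still miss the stability threshold. Polynomial weights
were computed by semidefinite programming in \cite{Valmorbida,Meyer}, and
constant weights were used to exclude Turing instability in \cite{Elragig}.
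Adding integral kernels to \eqref{eq:V} reduces conservatism
\cite{Peet,Jagt}. These tests are sufficient conditions. When a search over
weights fails, they do not tell whether the mesh is too coarse, whether a
nonquadratic density is needed, or whether the system has a real weakness.
An exact existence criterion for weighted Lyapunov functions is available
for $2\times2$ hyperbolic systems on an interval \cite{Bastin}. We know of
none for \eqref{eq:pde}.

Let $\gamma_*$ be the infimum of the growth rates certified by
\eqref{eq:V}. Under the assumptions above, we prove the following.
\begin{enumerate}
\item $\gamma_*$ is the supremum of the growth bounds of finite networks of
copies of \eqref{eq:pde} that exchange material through a doubly stochastic
matrix $D(x)$ (Theorem~\ref{thm:network}).
\item $\gamma_*>0$ if and only if one copy of \eqref{eq:pde} can be made
exponentially unstable by exchange with finitely many immobile, inert
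reservoirs. The exchange rates depend on $x$, are periodic in $t$, and are
the same for all components (Theorem~\ref{thm:reservoir}).
\item Functionals $\int\eta(x,z(x))\,dx$ and $\esssup\eta(x,z(x))$ with
$\eta$ comparable to $\|z\|^p$ cannot certify a rate below $\gamma_*$,
even if $\eta$ is nonconvex or discontinuous (Theorem~\ref{thm:nonquad}).
\item If $\Omega$ is a Lipschitz domain, polynomial weights reach every
rate above $\gamma_*$, and so do piecewise linear weights if $\Omega$ is
also a polytope. Moreover, $\gamma_*<0$ is then characterized by a sequence
of finite LMIs (Theorem~\ref{thm:poly} and Corollary~\ref{cor:lmi}).
\end{enumerate}
Thus weights are conservative for the stability of \eqref{eq:pde} alone,
but exact for its stability under local exchange of material.

The closest earlier results are in robust control. For a matrix with
finitely many uncertainty blocks, the scaled upper bound on the structured
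singular value becomes exact after passing to copies \cite{BFKT}.
Constant scalings are likewise exact for time-varying dynamic uncertainty
\cite{MT,Shamma}. Our separation argument follows that line. Here, however,
each point of $\Omega$ is a block, $L$ is unbounded, and the couplings must
consist of nonnegative exchange rates. Separation yields only approximate
eigenvectors, which do not imply instability for nonnormal operators.
We obtain true eigenvectors from Lomonosov's lemma; invariant subspace
methods play a similar role for the joint spectral radius in \cite{ST}.
We then realize the couplings by exchange rates with the help of spherical
designs. The third result is related to the scalar change-of-density theorem
of \cite{JJ}, and its proof uses rotational averaging in the manner of
Marcinkiewicz and Zygmund.

Section~II collects definitions and quoted results. Section~III proves the
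converse theorem on which the rest depends. Networks and reservoirs are
treated in Section~IV, and other classes of Lyapunov functions in
Section~V. Section~VI gives two examples.

\paragraph*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm or an operator norm, and
$\spr$ denotes the spectral radius. We abbreviate $L^2(\Omega)^n$,
$H^1_0(\Omega)^n$, and $H^{-1}(\Omega)^n$ to $L^2$, $H^1_0$, and $H^{-1}$.
We write $(\cdot,\cdot)$ for the inner product of $L^2$ and
$\langle\cdot,\cdot\rangle$ for the pairing that extends it. Spaces are
complexified in spectral arguments.

A $d$-tuple $Z=(z_1,\dots,z_d)$ of vector functions is identified with the
$d\times n$ matrix function whose rows are $z_i^\top$. Its squared norm is
the sum of those of its members. Operators such as $L$ and $P$ act on each
member, whereas a matrix $K$ with $d$ columns acts by
$(KZ)_i=\sum_jK_{ij}z_j$. A \emph{step function} is a function on $\Omega$
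that is constant on each cell of a cubic grid. The constant $C$ may change
from line to line.

\section{Preliminaries}
The following assumption is in force throughout.
\begin{assumption}\label{as}
The set $\Omega$ is bounded and open, $B\in L^\infty(\Omega)^{n\times n}$,
and there is $\alpha>0$ with $\re\zeta^*A\zeta\ge\alpha\|\zeta\|^2$ for all
$\zeta\in\CC^n$.
\end{assumption}

With $\omega:=\alpha+\|B\|_{L^\infty}$, the bounded operator
$L:H^1_0\to H^{-1}$ satisfies
\begin{equation}\label{eq:garding}
-\re\langle Lz,z\rangle\ge\alpha\|z\|_{H^1}^2-\omega\|z\|_{L^2}^2 .
\end{equation}
On the domain $\mathcal D:=\{z\in H^1_0:\Delta z\in L^2\}$, it has compact
resolvent and generates an analytic semigroup $T(t)$ on $L^2$. Hence
$T(t)$ is compact and continuous in operator norm for $t>0$, and
$\|T(t)\|\le e^{\omega t}$. The weak solution of \eqref{eq:pde} is
$T(t)z^0$. We show in the appendix that $T(t)L^2\subset L^\infty$ for $t>0$.

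\begin{definition}[Weight and rate]
A weight is a measurable real symmetric matrix function $P$ with
$c_1I\preceq P(x)\preceq c_2I$ a.e.\ for some $c_1,c_2>0$. It has rate
$\gamma\in\R$ if
\[
V_P(T(t)z)\le e^{2\gamma t}V_P(z)\qquad\forall z\in L^2,\ \forall t\ge0.
\]
We denote by $\gamma_*\in[-\infty,\omega]$ the infimum of the rates of all
weights.
\end{definition}

Equivalently, $P$ has rate $\gamma$ if $\re(Lz,Pz)\le\gamma(z,Pz)$ on
$\mathcal D$. A function \eqref{eq:V} that decays exponentially exists
precisely when $\gamma_*<0$.

We use four known results.
\begin{theorem}[Lomonosov's lemma \cite{Lomonosov}]\label{thm:lom}
Let $\mathcal A$ be a unital algebra of bounded operators on a complex
Hilbert space, not necessarily closed, that has no nontrivial closed
invariant subspace. For each compact $X\ne0$, there is $W\in\mathcal A$
such that $1$ is an eigenvalue of $WX$.
\end{theorem}
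\begin{theorem}[Sec.~IV.3.5 in \cite{Kato}]\label{thm:persist}
If bounded operators $X_j$ converge in norm to a compact operator $X$, then
each nonzero eigenvalue of $X$ is a limit of eigenvalues of $X_j$.
\end{theorem}
\begin{theorem}[Spherical designs \cite{SZ}]\label{thm:design}
For all $d\ge2$ and $q\ge1$, there are finitely many points on the unit
sphere of $\R^d$ over which every polynomial of degree at most $q$ has the
same mean as over the sphere.
\end{theorem}
\begin{theorem}[Vesentini \cite{Vesentini}]\label{thm:ves}
The spectral radius of a bounded operator depending holomorphically on a
complex variable is a subharmonic function of that variable.
\end{theorem}

\section{A Converse Theorem for Lyapunov Functions with Measurable $P$}
A \emph{coupling} is a complex matrix function
$K\in L^\infty(\Omega)^{d\times d}$ of any finite size $d$. It is
\emph{accretive} if $K+K^*\succeq0$ a.e. By \eqref{eq:garding} and
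Rellich's theorem, $K-L:(H^1_0)^d\to(H^{-1})^d$ is Fredholm of index zero
for every coupling. In the next two lemmas, $A$ and $B$ may be complex.

\begin{lemma}\label{lem:inv}
Let $\Omega$ be connected, and let $\mathcal A$ be the algebra generated by
$R:=(\omega-L)^{-1}$ and the multiplications by bounded scalar functions.
Every closed $\mathcal A$-invariant subspace $\mathcal M\subset L^2$ has
the form $L^2(\Omega;U)$, where the subspace $U\subset\CC^n$ is invariant
under $A$ and under $B(x)$ for a.e.\ $x$.
\end{lemma}
\begin{IEEEproof}
1. By analytic continuation, $\mathcal M$ is invariant under
$R_\lambda:=(\lambda-L)^{-1}$ for $\lambda\ge\omega$. As
$\lambda\to\infty$, we have $\lambda R_\lambda z\to z$ on $L^2$ and
$\lambda(\lambda R_\lambda z-z)\to Lz$ on $\mathcal D$. Hence
$\mathcal M\cap\mathcal D$ is dense in $\mathcal M$, and $L$ maps it into
$\mathcal M$. For $z\in\mathcal M\cap\mathcal D$, we also have
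$x_jz\in\mathcal M\cap\mathcal D$, and so
\[
2A\partial_jz=L(x_jz)-x_jLz\in\mathcal M,\qquad
Az=A\partial_1(x_1z)-x_1A\partial_1z\in\mathcal M .
\]
Thus $\mathcal M$ is invariant under $A$, and under $A^{-1}$, which is a
polynomial in $A$. It follows that $\partial_jz\in\mathcal M$.

2. The same argument applies to $\mathcal M^\perp$ and
$L^*=A^*\Delta+B^*$. For $z\in\mathcal M\cap\mathcal D$ and
$y\in\mathcal M^\perp\cap\mathcal D$, we obtain
$(\Delta z,y)=-\sum_j(\partial_jz,\partial_jy)=0$. Hence
$\Delta z\in\mathcal M$ and $Bz=Lz-A\Delta z\in\mathcal M$.
A Neumann series now shows that $\mathcal M$ is invariant under
$(\lambda-A\Delta)^{-1}$ for large $\lambda$. Continuing to $\lambda=0$,
we see that it is invariant under $(-\Delta)^{-1}$.

3. Let $z\in\mathcal M$ and $y\in\mathcal M^\perp$. Then
$((-\Delta)^{-1}(fz),gy)=0$ for all bounded scalar $f,g$. The Green
function of $\Omega$ is positive, so $y(x)^*z(x')=0$ for a.e.\ $(x,x')$.
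Let $U$ be the span of all vectors $\int_\Omega fz\,dx$ with
$z\in\mathcal M$. Then $\mathcal M\subset L^2(\Omega;U)$ and
$\mathcal M^\perp\subset L^2(\Omega;U^\perp)$, so both inclusions are
equalities. The invariance of $U$ follows from that of $\mathcal M$.
\end{IEEEproof}

The next lemma is the main step. It turns the mere absence of eigenvalues
into an estimate that is uniform in the size and the norm of the coupling.

\begin{lemma}\label{lem:uniform}
Suppose that for some $\epsilon>0$, the operator $K-L$ is injective
whenever $K+\epsilon I$ is an accretive coupling. Then there is $c_0>0$
such that
\begin{equation}\label{eq:uniform}
\|Z\|_{H^1}\le c_0\|(K-L)Z\|_{H^{-1}}
\end{equation}
for all $d$, all accretive couplings $K$ of size $d$, and all
$Z\in(H^1_0)^d$.
\end{lemma}
\begin{IEEEproof}
1. We first reduce to an irreducible system. The hypothesis passes to each
component of $\Omega$. Only finitely many components have a Dirichlet
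eigenvalue below $2\omega/\alpha$, and on the union of the others
\eqref{eq:garding} gives \eqref{eq:uniform} directly. We may therefore
assume that $\Omega$ is connected.

We use induction on $n$. Suppose that $A$ and almost all $B(x)$ have a
common nontrivial invariant subspace. A unitary change of basis makes $L$
block upper triangular, and both diagonal blocks satisfy
Assumption~\ref{as}. If $K-L$ is invertible, then $K-L_{11}$ is injective
and $K-L_{22}$ is surjective, so both are invertible. The hypothesis thus
holds for $L_{11}$ and $L_{22}$. Their estimates \eqref{eq:uniform},
together with the boundedness of $L_{12}:H^1_0\to H^{-1}$, give the
estimate for $L$. In the remaining case, which includes $n=1$,
Lemma~\ref{lem:inv} shows that Theorem~\ref{thm:lom} applies to
$\mathcal A$.

2. For accretive $K$, let $R_K:=(K-L)^{-1}$. Let $\Pi$ be the orthogonal
projection of $L^2$ onto the first $q$ Dirichlet modes, with $q$ so large
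that $\omega\|z-\Pi z\|_{L^2}^2\le\frac\alpha2\|z\|_{H^1}^2$. By
\eqref{eq:garding}, $G_K:=(K-L+\omega\Pi)^{-1}$ has norm at most
$2/\alpha$ from $(H^{-1})^d$ to $(H^1_0)^d$. The resolvent identity gives
\[
R_K=G_K+\omega G_K\Pi G_K+\omega^2G_K(\Pi R_K\Pi)G_K .
\]
The operator $\Pi R_K\Pi$ is a $q\times q$ array of $d\times d$ matrices,
and its norm is at most $q$ times the largest norm of these matrices.
Hence there are unit vectors $a,b\in\CC^d$ such that the operator
$X_Ku:=b^*R_K(a_1u,\dots,a_du)$ satisfies
\begin{equation}\label{eq:siso}
\|X_K\|_{H^{-1}\to H^1}\le\|R_K\|_{H^{-1}\to H^1}
\le C\big(1+\|X_K\|_{L^2\to L^2}\big),
\end{equation}
with $C$ independent of $d$ and $K$.

Assume that \eqref{eq:uniform} fails. Then
$t_j:=\|X_{K_j}\|_{L^2\to L^2}\to\infty$ for a sequence of accretive
couplings $K_j$. By \eqref{eq:siso}, the operators $X_{K_j}/t_j$ are
uniformly bounded from $H^{-1}$ to $H^1_0$. Both embeddings
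$H^1_0\subset L^2\subset H^{-1}$ are compact, so a subsequence converges in
the operator norm of $L^2$ to a compact $X$ of norm one.
Take $W\in\mathcal A$ from Theorem~\ref{thm:lom}. By
Theorem~\ref{thm:persist}, for large $j$ there are $s_j\in\CC$ and
$u_j\ne0$ such that
\begin{equation}\label{eq:loop}
u_j=s_j^2\,WX_{K_j}u_j,\qquad s_j\to0 .
\end{equation}

3. We realize $W$ by a fixed coupling. It is the sum of a scalar multiplier
$f$ and finitely many words $f_\ell Rf_{\ell-1}\cdots Rf_0$ with
$\ell\ge1$. Moving constants into $f_\ell$, we may assume that
$|f_i|\le\omega$ for $0<i<\ell$. Such a word maps $v$ to $f_\ell y_\ell$,
where
\[
(\omega-L)y_1=f_0v,\qquad(\omega-L)y_{i+1}-f_iy_i=0\quad(0<i<\ell).
\]
The coupling in these equations is $\omega I$ minus a weighted shift of
norm at most $\omega$, so it is accretive. Taking the direct sum over the
words, we obtain an accretive coupling $\widehat K$ and bounded vector
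functions $e,g$ with
\[
Wv=fv+g^\top(\widehat K-L)^{-1}(ev).
\]
Fix a large $j$, let $a,b$ be the vectors chosen for $K_j$, and set
$Z:=R_{K_j}(au_j)\ne0$ and $Y:=s_j(\widehat K-L)^{-1}(eb^*Z)$.
Then \eqref{eq:loop} becomes
\[
\left(
\begin{bmatrix}K_j-s_j^2f\,ab^* & -s_j\,ag^\top\\
-s_j\,eb^* & \widehat K\end{bmatrix}-L\right)
\begin{bmatrix}Z\\Y\end{bmatrix}=0 .
\]
The displayed coupling is within $O(|s_j|)$, in $L^\infty$, of the
accretive coupling $\operatorname{diag}(K_j,\widehat K)$. For large $j$,
this contradicts the hypothesis.
\end{IEEEproof}

From now on, $A$ and $B$ are real.
\begin{lemma}\label{lem:weight}
If \eqref{eq:uniform} holds for all accretive couplings, then there is a
weight $P$ that acts boundedly on $H^1_0$ and satisfies
$2\langle Lz,Pz\rangle\le-\|z\|_{H^1}^2$ for all real $z\in H^1_0$.
\end{lemma}
\begin{IEEEproof}
1. For real tuples $Y,Z$ of equal length in $C_0^\infty(\Omega)^n$, set
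\[
\mathcal J(Y,Z):=c_0^2\|Y-LZ\|_{H^{-1}}^2-\|Z\|_{H^1}^2 .
\]
We claim that $\mathcal J(Y,Z)\ge0$ if $Y^\top Z+Z^\top Y\succeq0$ on
$\Omega$. In this case
$(Z-Y)^\top(Z-Y)\preceq(Z+Y)^\top(Z+Y)$. With $\dagger$ denoting the
pseudoinverse, $F:=(Z-Y)(Z+Y)^\dagger$ is therefore measurable and
satisfies $\|F(x)\|\le1$ and $Z-Y=F(Z+Y)$. For $0<\delta<1$, let
\[
\theta:=\frac{1-\delta}{1+\delta},\qquad K:=(I+\theta F)^{-1}(I-\theta F).
\]
Then $K$ is bounded, $Y+\delta Z=K(Z+\delta Y)$, and
\[
K+K^\top=2(I+\theta F)^{-1}(I-\theta^2FF^\top)(I+\theta F)^{-\top}\succeq0.
\]
Hence $\mathcal J(Y+\delta Z,Z+\delta Y)\ge0$ by \eqref{eq:uniform}.
Letting $\delta\to0$ proves the claim.

2. For symmetric $E\in C_0^\infty(\Omega)^{n\times n}$, define
\[
p(E):=\inf\{\mathcal J(Y,Z):\ Y^\top Z+Z^\top Y\succeq E\text{ on }\Omega\},
\]
where tuples of all lengths are allowed. The pair $Y=E/2$, $Z=\chi I$ is
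admissible if the cutoff $\chi$ equals $1$ on the support of $E$.
Concatenating tuples adds both the costs and the left-hand sides of the
constraints. Concatenation with a fixed pair admissible for $-E$ shows, by
Step~1, that $p(E)>-\infty$. Thus $p$ is finite and sublinear, and
$p(E)\le0$ for $E\preceq0$. The Hahn--Banach theorem gives a linear
functional $\ell\le p$. It is nonnegative on $E\succeq0$, and
\begin{equation}\label{eq:ell}
\ell(yz^\top+zy^\top)\le c_0^2\|y-Lz\|_{H^{-1}}^2-\|z\|_{H^1}^2
\qquad\forall y,z\in C_0^\infty(\Omega)^n .
\end{equation}

3. Replace $(y,z)$ in \eqref{eq:ell} by $(\pm y/s,sz)$ and optimize over
$s>0$. This gives
\begin{equation}\label{eq:bilinear}
|\ell(yz^\top+zy^\top)|\le2C_1\|y\|_{H^{-1}}\|z\|_{H^1}
\end{equation}
for some $C_1$. Taking for $z$ a cutoff times a coordinate vector, we see
that $\ell(E)=\int\operatorname{tr}(PE)\,dx$ for a symmetric, locally square
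integrable $P\succeq0$. Test functions are dense in $H^{-1}$ and $H^1_0$.
So \eqref{eq:bilinear} shows that multiplication by $P$ maps $H^1_0$ into
itself with norm at most $C_1$. Then
$\|P^jz\|_{L^2}\le C_1^j\|z\|_{H^1}$ for every $j$, which forces
$\|P(x)\|\le C_1$ a.e.

Letting $y\to Lz$ in $H^{-1}$ in \eqref{eq:ell}, we obtain
$2\langle Lz,Pz\rangle\le-\|z\|_{H^1}^2$ for test functions $z$, and hence
on $H^1_0$. By \eqref{eq:garding}, $2P+(2\omega)^{-1}I$ satisfies the same
inequality, and it is a weight.
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_*$, then there is a weight $P$ that acts
boundedly on $H^1_0$ and satisfies
\begin{equation}\label{eq:strict}
2\langle Lz,Pz\rangle\le2\gamma V_P(z)-\|z\|_{H^1}^2
\qquad\forall z\in H^1_0 .
\end{equation}
\item[(b)] If $\gamma<\gamma_*$, then $\gamma$ is an eigenvalue of $L-K$
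for some real accretive coupling $K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Choose $\epsilon>0$ and a weight $P_0$ of rate $\gamma-2\epsilon$.
If $K+\epsilon I$ is accretive and $(K+\gamma-L)Z=0$, then
$Z\in\mathcal D^d$ and
\[
0=\re((K+\gamma-L)Z,P_0Z)\ge\epsilon(Z,P_0Z).
\]
So $Z=0$, and Lemmas~\ref{lem:uniform} and \ref{lem:weight} apply to
$L-\gamma$.

(b) Choose $\epsilon>0$ with $\gamma+\epsilon<\gamma_*$. If $\gamma$ were
not an eigenvalue of $L-K$ for any accretive $K$, the two lemmas would
apply to $L-\gamma-\epsilon$ and give a weight of rate $\gamma+\epsilon$.
This is impossible. Separating real and imaginary parts turns a complex
accretive coupling of size $d$ into a real one of size $2d$.
\end{IEEEproof}

\section{Stability Analysis under Local Exchange}
\subsection{Networks of copies}
By a \emph{network} we mean a system
\begin{equation}\label{eq:network}
\partial_tz_i=Lz_i+\kappa\sum_{j=1}^ND_{ij}(x)(z_j-z_i),\qquad i=1,\dots,N,
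\end{equation}
with Dirichlet conditions. Here $N$ is finite, $\kappa\ge0$, and $D$ is
measurable and doubly stochastic: its entries are nonnegative, and each row
and column sums to one. The couplings of Theorem~\ref{thm:converse} have no
such sign structure. The following lemma supplies it.

\begin{lemma}\label{lem:design}
For $d\ge2$ and $\theta_0<1$, there are $N$ and an injective matrix
$G\in\R^{N\times d}$ with the following property. For each
$F\in\R^{d\times d}$ with $\|F\|\le\theta_0$, some doubly stochastic $D$
satisfies $DG=GF$.
\end{lemma}
\begin{IEEEproof}
Let $dg$ be the uniform probability measure on the unit sphere. Let
$\psi(s):=c_q(1+s)^q$, normalized so that $\int\psi(u^\top g)\,dg=1$ for
unit vectors $u$. By symmetry, $\int\psi(u^\top g)g\,dg=\theta_qu$. The
density concentrates at $u$ as $q\to\infty$, so $\theta_q\to1$. Fix
$q\ge1$ with $\theta_q\ge\theta_0$, and take points $g_1,\dots,g_N$ from
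Theorem~\ref{thm:design} for the degree $q+1$. The matrix $G$ with rows
$g_i^\top$ satisfies $G^\top G=(N/d)I$.

For orthogonal $O$, set $D_{ij}:=\psi(g_i^\top Og_j)/N$. The design
property shows that $D$ is doubly stochastic and that $DG=\theta_qGO$.
Every real matrix of norm at most one is a convex combination of orthogonal
matrices. Applying this to $F/\theta_q$ proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:network}
Under Assumption~\ref{as}, $\gamma_*$ is the supremum of the exponential
growth bounds of all networks \eqref{eq:network}. More precisely:
\begin{enumerate}
\item[(a)] If $P$ has rate $\gamma$, then every network satisfies
$\sum_iV_P(z_i(t))\le e^{2\gamma t}\sum_iV_P(z_i(0))$.
\item[(b)] If $\gamma<\gamma_*$, then some network in which $D$ is a step
function has an eigenvalue with real part greater than $\gamma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
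(a) By convexity, $D$ is a contraction for the norm
$(\sum_iV_P(z_i))^{1/2}$. Hence $\kappa(D-I)$ is bounded and dissipative
for this norm.

(b) By Theorem~\ref{thm:converse}, $L-K$ has an eigenvalue greater than
$\gamma$ for a real accretive $K$ of size $d\ge2$. Extend $K$ by zero, and
let $K_j$ be its average over dyadic cubes of side $2^{-j}$. These couplings
are accretive and converge to $K$ strongly as operators. Since
$(\omega+K-L)^{-1}$ is compact, the difference
\[
(\omega+K_j-L)^{-1}-(\omega+K-L)^{-1}
=(\omega+K_j-L)^{-1}(K-K_j)(\omega+K-L)^{-1}
\]
tends to zero in norm. We apply Theorem~\ref{thm:persist} and then add a
small multiple of $I$ to $K_j$. This gives a real step function, again
called $K$, with $K+K^\top\succ0$ and
\[
(L-K)Z=\lambda Z,\qquad Z\ne0,\quad\re\lambda>\gamma .
\]
For large $\kappa$, the finitely many values of $I-K/\kappa$ have norm less
than one. Lemma~\ref{lem:design} gives a constant injective $G$ and a doubly
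stochastic step function $D$ with $\kappa(D-I)G=-GK$. Thus $GZ\ne0$ and
$(L+\kappa(D-I))GZ=\lambda GZ$.
\end{IEEEproof}

\begin{remark}
The dependence of $D$ on $x$ is essential. A constant $D$ commutes with
$T(t)$, and the network then has the growth bound of a single copy.
\end{remark}

We also need a sampled version of (b).
\begin{corollary}\label{cor:sampled}
If $\gamma<\gamma_*$, then $\spr(T(h)D)>e^{\gamma h}$ for some $h>0$ and
some doubly stochastic step function $D$ with rational entries.
\end{corollary}
\begin{IEEEproof}
Let $Q:=\kappa(D-I)$ come from Theorem~\ref{thm:network}(b), and let
$h=1/r$. Expand $(T(h)(I+hQ))^r$ by the number $q$ of factors $Q$. The
$q$th term is a Riemann sum for
\[
\int_{0<t_1<\dots<t_q<1}T(1-t_q)QT(t_q-t_{q-1})\cdots QT(t_1)\,dt,
\]
and its norm is at most $e^\omega\|Q\|^q/q!$. The integrand is bounded and
norm continuous on the open simplex. Hence $(T(h)(I+hQ))^r$ converges in
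norm, as $r\to\infty$, to the Dyson--Phillips series of the compact operator
$e^{L+Q}$. By Theorem~\ref{thm:persist}, $\spr(T(h)(I+hQ))>e^{\gamma h}$
for large $r$. The matrix $I+hQ$ is then doubly stochastic. Rational points
are dense in the polytope of doubly stochastic matrices, so a second use of
Theorem~\ref{thm:persist} finishes the argument.
\end{IEEEproof}

\subsection{One copy with reservoirs}
A \emph{reservoir extension} of \eqref{eq:pde} is a system
\begin{equation}\label{eq:reservoir}
\partial_tz=Lz+\sum_{j=1}^Sk_j(x,t)(v_j-z),\qquad
c\,\partial_tv_j=k_j(x,t)(z-v_j)\quad(j=1,\dots,S),
\end{equation}
with Dirichlet conditions on $z$. Here $S$ is finite, $c>0$ is a capacity,
and the rates $k_j\ge0$ are bounded measurable scalar functions. Material in
the reservoirs $v_j$ neither reacts nor moves, and the exchange conserves
$z+c\sum_jv_j$ at each point. Such terms model immobile zones in porous
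media \cite{Haggerty} and dormancy in populations. For ordinary differential
equations, dormancy at constant rates common to all species preserves
stability \cite{Hadeler}. Set
\[
\mathcal E(t):=\|z(t)\|_{L^2}^2+c\sum_j\|v_j(t)\|_{L^2}^2 .
\]

\begin{theorem}\label{thm:reservoir}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] If $\gamma_*<0$, then there is $M$ such that every solution of
every reservoir extension satisfies
$\mathcal E(t)+\int_0^t\|z(s)\|_{H^1}^2ds\le M\mathcal E(0)$.
\item[(b)] If $\gamma_*\le0$, then every such solution satisfies
$\limsup_{t\to\infty}t^{-1}\log\mathcal E(t)\le0$.
\item[(c)] If $\gamma_*>0$, then this upper limit is positive for some
solution of some reservoir extension. The rates can be taken periodic and
piecewise constant in $t$, step functions in $x$, and with only two values
$0$ and $k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1. Let $P$ be given by Theorem~\ref{thm:converse}(a). Since it acts
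boundedly on $H^1_0$, weak solutions of \eqref{eq:reservoir} satisfy
\[
\frac d{dt}\Big(V_P(z)+c\sum_jV_P(v_j)\Big)
=2\langle Lz,Pz\rangle-2\sum_j\int_\Omega k_j(z-v_j)^\top P(z-v_j)\,dx .
\]
Now \eqref{eq:strict} with $\gamma=0$ gives (a), and with arbitrary
$\gamma>0$ it gives (b).

2. For (c), take $h$ and $D$, of size $N$, from Corollary~\ref{cor:sampled}
with $\gamma=0$. Thus $T(h)DY=\mu Y$ for some $Y\ne0$ and $|\mu|>1$.
Choose an integer $J\ge1$ such that $JD$ has integer entries.

We first study one \emph{phase}. Its length is $\tau:=(1+Jc)h$, and during
it $J$ reservoirs $u_1,\dots,u_J$ are connected to $u_0:=z$ at rate $k$:
\begin{equation}\label{eq:phase}
\dot u_0=Lu_0+k\sum_{l=1}^J(u_l-u_0),\qquad c\,\dot u_l=k(u_0-u_l).
\end{equation}
Let $\xi_t$ be the Markov chain on $\{0,\dots,J\}$ that jumps from $0$ to
each $l\ge1$ at rate $k$ and back at rate $k/c$. Its stationary law is
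$\pi=(1,c,\dots,c)/(1+Jc)$. Let $\vartheta$ be the time it spends at $0$
during $[0,\tau]$. Conditioning on the first jump gives Duhamel's formula
for \eqref{eq:phase}, and hence the random evolution formula \cite{Griego}
\[
u_l(\tau)=\mathbb E\big[T(\vartheta)u_{\xi_\tau}(0)\,\big|\,\xi_0=l\big].
\]
As $k\to\infty$ with $c$ fixed, $\vartheta\to\tau\pi_0=h$ in probability,
and the law of $\xi_\tau$ tends to $\pi$. Since $T$ is norm continuous at
$h$, the $(l,l')$ block of the phase map tends to $\pi_{l'}T(h)$ in operator
norm. So for large $c$, and then large $k$, the phase map is arbitrarily
close in norm to the following \emph{ideal} map: replace each of
$u_0,\dots,u_J$ by $T(h)(u_1+\dots+u_J)/J$.

3. Let $S:=NJ$, and split $\{1,\dots,S\}$ into sets $I_1,\dots,I_N$ of size
$J$. The rows and columns of $JD(x)$ sum to $J$. Hence there is a
permutation $\sigma_x$, depending only on $D(x)$, with
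\[
\#(\sigma_xI_i\cap I_j)=JD_{ij}(x)\qquad\forall i,j .
\]
One period consists of the rounds $r=1,\dots,S!$, each made of the phases
$i=1,\dots,N$. In phase $i$ of round $r$, set $k_j(x,t)=k$ for
$j\in\sigma_x^rI_i$ and $k_j(x,t)=0$ otherwise. The reservoir equations
contain no space derivatives. Relabeling the reservoirs at each $x$, which
is an isometry of the state space, therefore turns each phase into
\eqref{eq:phase}, with the other reservoirs at rest.

Compose the ideal maps over one period. The result is compact, because
after one round every component has been passed through $T(h)$. Suppose
that before round $r$ the reservoirs in $\sigma_x^{r-1}I_j$ all hold the
value $y_j(x)$. Since
$\#(\sigma_x^rI_i\cap\sigma_x^{r-1}I_j)=JD_{ij}(x)$, after that round those
in $\sigma_x^rI_i$ hold the $i$th member of $T(h)D(y_1,\dots,y_N)$, and $z$
holds the last member. Also, $\sigma_x^{S!}$ is the identity. Hence the
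state with $v_j=Y_i$ for $j\in I_i$ and $z=Y_N$ is an eigenvector of the
ideal period map, with eigenvalue $\mu^{S!}$.

The number of phases does not depend on $c$ or $k$. By Step~2 and
Theorem~\ref{thm:persist}, the true period map has an eigenvalue of modulus
greater than one for suitable $c$ and $k$. The real or the imaginary part of
the corresponding solution has the asserted growth.
\end{IEEEproof}

\section{Stability Analysis by Other Classes of Lyapunov Functions}
\subsection{Nonquadratic densities}
For a Borel function $\eta:\Omega\times\R^n\to[0,\infty)$, let $\mathcal V$
be either of the functionals
\begin{equation}\label{eq:calV}
\mathcal V(z)=\int_\Omega\eta(x,z(x))\,dx,\qquad
\mathcal V(z)=\esssup_{x\in\Omega}\eta(x,z(x)).
\end{equation}
They cover $L^p$ estimates and maximum principle arguments with
position-dependent norms. We show that this freedom gains nothing.

\begin{lemma}\label{lem:orth}
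If $\gamma<\gamma_*$, then there are $h>0$, $\mu>e^{\gamma h}$, a bounded
real tuple $Z\ne0$, and a step function $O$ with orthogonal values such that
$T(h)Z=\mu\,OZ$.
\end{lemma}
\begin{IEEEproof}
We use a maximum principle argument as in \cite{Doyle}. Take $h$ and $D$
from Corollary~\ref{cor:sampled}. In singular value decompositions of the
finitely many values of $D$, replace the singular values, which lie in
$[0,1]$, by independent variables in the closed unit disk. By
Theorem~\ref{thm:ves}, we can move these variables to the unit circle one at
a time without decreasing the spectral radius. This gives a unitary step
function $U$ with $\mu:=\spr(T(h)U)>e^{\gamma h}$.

After multiplying $U$ by a unimodular constant, we have $T(h)UY=\mu Y$ for
some $Y\ne0$. This $Y$ is bounded because $T(h)L^2\subset L^\infty$. The
tuple $Z:=UY$ satisfies $T(h)Z=\mu U^*Z$. Finally, separate real and
imaginary parts.
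\end{IEEEproof}

\begin{theorem}\label{thm:nonquad}
Let Assumption~\ref{as} hold, let $\mathcal V$ be as in \eqref{eq:calV},
and let $\mathcal U$ be a neighborhood of $0$ in $L^\infty(\Omega)^n$.
\begin{enumerate}
\item[(a)] Suppose that
$c_1\|\zeta\|^p\le\eta(x,\zeta)\le c_2\|\zeta\|^p$ for some $p,c_1,c_2>0$.
If $\mathcal V(T(t)z)\le e^{p\gamma t}\mathcal V(z)$ for all
$z\in\mathcal U$ and $t\ge0$, then $\gamma_*\le\gamma$.
\item[(b)] Suppose that
$a_1(\|\zeta\|)\le\eta(x,\zeta)\le a_2(\|\zeta\|)$, where $a_1,a_2$ are
continuous, strictly increasing, and zero at zero. If
$\mathcal V(T(t)z)\le\mathcal V(z)$ for all $z\in\mathcal U$ and $t\ge0$,
then $\gamma_*\le0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In case (b), put $\gamma=0$. Assume that $\gamma<\gamma_*$, and apply
Lemma~\ref{lem:orth}. Let $g$ be uniformly distributed on the unit sphere,
and set $z_g:=Z^\top g$. Then
\[
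(T(h)z_g)(x)=\mu Z(x)^\top O(x)^\top g .
\]
For a.e.\ fixed $x$, this vector has the same law as $\mu z_g(x)$.
Define $\varphi(s)$ as the mean of $\mathcal V(sz_g)$ over $g$ for the
integral functional, and as its essential supremum over $g$ for the supremum
functional. In both cases, Fubini's theorem allows us to exchange the
operations in $x$ and $g$. So the result depends only on the laws at
individual points $x$. For all small $s>0$, we conclude that
$\varphi(\mu s)\le e^{p\gamma h}\varphi(s)$ in case (a) and
$\varphi(\mu s)\le\varphi(s)$ in case (b).

In case (a), $\varphi(s)/s^p$ lies between two positive constants.
Iterating $j$ times from a sufficiently small $s$ gives
$(\mu e^{-\gamma h})^{pj}\le C$ for every $j$, a contradiction. In case (b),
$\mu>1$, and $0<\varphi(s)\le\varphi(\mu^{-j}s)\to0$ is again a
contradiction.
\end{IEEEproof}

\subsection{Polynomial and piecewise linear $P$}
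\begin{theorem}\label{thm:poly}
Let Assumption~\ref{as} hold, let $\Omega$ be a Lipschitz domain, and let
$\gamma>\gamma_*$. Then \eqref{eq:strict} holds with a polynomial weight.
If $\Omega$ is also a polytope, it holds with a continuous piecewise linear
weight on every sufficiently fine mesh of a shape-regular family of
triangulations.
\end{theorem}
\begin{IEEEproof}
Replacing $B$ by $B-\gamma I$, we assume that $\gamma=0$. Take $P$ from
Theorem~\ref{thm:converse}(a). A bounded Lipschitz domain has a smooth,
compactly supported, inward transversal vector field $X$, and
$x\mapsto x+sX(x)$ maps $\overline\Omega$ into $\Omega$ for small $s>0$
\cite{HMT}. Choose $0<\delta_s\le s$ such that $\Phi(x):=x+sX(x)+y$ still
does so for $\|y\|\le\delta_s$.

For $z\in H^1_0$, extended by zero, set
$\tilde z:=z\circ\Phi^{-1}\in H^1_0$. Then
$(P\circ\Phi)z=(P\tilde z)\circ\Phi$. The Jacobian matrix of $\Phi$ is
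$I+O(s)$, and $\|P\tilde z\|_{H^1}\le C\|z\|_{H^1}$. A change of variables
gives
\[
\big|\langle Lz,(P\circ\Phi)z\rangle-\langle L\tilde z,P\tilde z\rangle\big|
\le Cs\|z\|_{H^1}^2+C\int_\Omega\|B-B\circ\Phi\|\,\|z\|^2dx .
\]
As $s\to0$, we have $B\circ\Phi\to B$ in $L^q$ for each finite $q$,
uniformly in $y$. By the H\"older and Sobolev inequalities, the right-hand
side is $o(1)\|z\|_{H^1}^2$. Hence, for small $s$,
\[
2\langle Lz,(P\circ\Phi)z\rangle\le-\tfrac12\|z\|_{H^1}^2 .
\]
Averaging over $y$ with a mollifier gives a weight that is smooth near
$\overline\Omega$ and satisfies the same inequality. With $\frac14$ in place
of $\frac12$, the inequality survives small perturbations in $W^{1,\infty}$.
Both polynomials and nodal interpolants on shape-regular meshes approximate
smooth functions in that norm. Multiplying the approximant by $4$ gives
\eqref{eq:strict}.
\end{IEEEproof}

A standard Galerkin estimate now leads to finite LMIs. For an integer
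$b\ge1$ and a constant $C_0\ge1$, let
$\mathcal G_b\subset\overline\Omega$ be a finite $1/(C_0b)$-net. Let
$\mathcal H_b\subset H^1_0$ be spanned by the Dirichlet modes of $-\Delta$
with eigenvalue at most $C_0b^6$. The unknowns are the symmetric
coefficients of $P(x)=\sum_{|\beta|\le b}P_\beta x^\beta$, and the
conditions are
\begin{subequations}\label{eq:lmi}
\begin{align}
&\textstyle\sum_\beta\|P_\beta\|\,
\|x^\beta\|_{C^2(\operatorname{conv}\overline\Omega)}\le b,\label{eq:lmia}\\
&P(x)\succeq2I,\quad A^\top P(x)+P(x)A\succeq2I
\qquad\forall x\in\mathcal G_b,\label{eq:lmib}\\
&2\langle Lz,Pz\rangle\le-\|z\|_{H^1}^2
\qquad\forall z\in\mathcal H_b.\label{eq:lmic}
\end{align}
\end{subequations}
With scalar slack variables in \eqref{eq:lmia}, this is a finite system of
LMIs.

\begin{corollary}\label{cor:lmi}
Let Assumption~\ref{as} hold on a Lipschitz domain, and let $C_0$ be
sufficiently large in terms of $m$, $n$, $A$, and $\|B\|_{L^\infty}$. Then
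$\gamma_*<0$ if and only if \eqref{eq:lmi} is feasible for some $b$.
\end{corollary}
\begin{IEEEproof}
If $\gamma_*<0$, take the polynomial weight of Theorem~\ref{thm:poly} with
$\gamma=0$. Testing \eqref{eq:strict} with rapidly oscillating functions
gives $A^\top P+PA\succeq I$. A multiple of $P$ then satisfies
\eqref{eq:lmi} for large $b$.

Conversely, \eqref{eq:lmia} and \eqref{eq:lmib} imply $P\succeq I$ and
$A^\top P+PA\succeq I$ on $\overline\Omega$. The quadratic form
$\mathfrak q(z):=-2\langle Lz,Pz\rangle$ is bounded by $Cb\|z\|_{H^1}^2$
and satisfies
$\mathfrak q(z)\ge\frac12\|z\|_{H^1}^2-Cb^2\|z\|_{L^2}^2$. Suppose that its
lowest eigenvalue $\nu$ is nonpositive, and let $z$ be an eigenfunction with
$\|z\|_{H^1}=1$. Then $|\nu|\le Cb^2$ and $-(PL+L^*P)z=\nu z$. The principal
part of this equation is $-(A^\top P+PA)\Delta z$, so
$\|\Delta z\|_{L^2}\le Cb^2$. The projection $z_b$ of $z$ onto
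$\mathcal H_b$ therefore satisfies $\|z-z_b\|_{H^1}\le CC_0^{-1/2}b^{-1}$.
By \eqref{eq:lmic},
\[
\|z_b\|_{H^1}^2\le\mathfrak q(z_b)\le\mathfrak q(z)+CC_0^{-1/2}
\le CC_0^{-1/2},
\]
which is impossible for large $C_0$. Hence $\nu>0$, and $P$ has a negative
rate.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:poly} concerns the class of piecewise linear weights used
in \cite{Wakaiki}. The particular LMIs of that paper also estimate the
gradient terms by a single Poincar\'e inequality. We do not claim that they
become feasible under mesh refinement.
\end{remark}

\section{Examples}
\subsection{Constant coefficients}
Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$.
\begin{corollary}\label{cor:const}
If Assumption~\ref{as} holds and $B$ is constant, then $\gamma_*$ is the
infimum of those $\gamma$ for which a constant $P\succ0$ satisfies
\begin{equation}\label{eq:const}
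A^\top P+PA\succeq0,\qquad
(B-\lambda_1A)^\top P+P(B-\lambda_1A)\preceq2\gamma P .
\end{equation}
\end{corollary}
\begin{IEEEproof}
A solution of \eqref{eq:const} has rate $\gamma$, by the Poincar\'e
inequality for $(A^\top P+PA)^{1/2}z$. Conversely, let $P(x)$ have rate
$\gamma$. Let $\phi$ be a real first eigenfunction, and set
$\overline P:=\int\phi^2P\,dx$. Insert $z=\phi e^{isx_1}\zeta\in\mathcal D$,
with $\zeta\in\R^n$, into $\re(Lz,Pz)\le\gamma(z,Pz)$. The term containing
$\partial_1\phi$ is purely imaginary, so
\[
\zeta^\top\overline P\big(B-(\lambda_1+s^2)A\big)\zeta
\le\gamma\,\zeta^\top\overline P\zeta\qquad\forall s\in\R .
\]
Taking $s=0$ and $s\to\infty$ gives \eqref{eq:const} for $\overline P$.
\end{IEEEproof}

For constant $B$, these two LMIs of size $n$ thus give the exact threshold
in Theorems~\ref{thm:network} and \ref{thm:reservoir} on every bounded open
set. They correspond to the constant-weight test of \cite{Wakaiki}, with the
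optimal Poincar\'e constant and a full instead of a diagonal multiplier
$\Lambda$.

As an instance, let $\Omega=(0,\pi)$ and
\[
A=\begin{bmatrix}10&0\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}11&-1\\3&-1\end{bmatrix}.
\]
For $s\ge0$, the matrix $B-(1+s)A$ has trace $-1-11s$ and determinant
$1+19s+10s^2$. Every Fourier mode is therefore stable, and \eqref{eq:pde} is
exponentially stable. On the other hand, the first inequality in
\eqref{eq:const} implies $A^{-\top}P+PA^{-1}\succeq0$, as is familiar from
switched systems \cite{Shorten}. So $\gamma_*$ is at least the largest
eigenvalue of
\[
B-A-4A^{-1}=\begin{bmatrix}0.6&-1\\3&-6\end{bmatrix},
\]
which exceeds $0.1$. This stable system has no Lyapunov functional of the
kind in Theorem~\ref{thm:nonquad}(b). It is destabilized both by a
time-invariant network and by periodic exchange with inert reservoirs.

\subsection{Discontinuous coefficients}
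Let $\Omega=(0,2\pi)$, $A=I_2$, and $b>0$. Let $B=bB_1$ on $(0,\pi)$ and
$B=bB_2$ on $(\pi,2\pi)$, where
\[
B_1=\begin{bmatrix}-1&0\\1&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&-1\\0&-1\end{bmatrix}.
\]
Both matrices generate contractions for the norm
$|\zeta|_1=|\zeta_1|+|\zeta_2|$. The Trotter formula gives
$|T(t)z|_1\le e^{t\Delta}|z|_1$ pointwise. Theorem~\ref{thm:nonquad}(a) with
$\eta=|\zeta|_1^2$ yields $\gamma_*\le-1/4$. By Theorem~\ref{thm:poly}, a
piecewise linear weight proves exponential stability for every $b$.

Constant weights fail for large $b$. Testing with $\zeta\sin x$ on each half
of $\Omega$ shows that a constant weight of rate $0$ satisfies
$\zeta^\top P(B_i-b^{-1}I)\zeta\le0$ for all $\zeta$ and $i=1,2$. If such
weights existed for arbitrarily large $b$, a normalized limit $P$ would have
trace one and satisfy $\zeta^\top PB_i\zeta\le0$. For $i=1$ this forces
$P_{12}=P_{22}$, and for $i=2$ it forces $P_{12}=-P_{11}$. The trace would
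then be zero.

\section{Conclusion}
For the system \eqref{eq:pde}, the best rate certified by weighted quadratic
Lyapunov functions is the worst growth rate of networks of its copies. The
sign of this rate decides whether exchange with reservoirs can cause
exponential growth. Nonquadratic densities of power growth do not improve
it, and on Lipschitz domains polynomial weights approach it. Our proofs give
no bound on the number of copies or reservoirs, or on the exchange rates,
needed for instability. Finding such bounds is a natural next problem, as is
the corresponding characterization for functionals that contain derivatives
of the state.

\appendix[Boundedness of Solutions for Positive Times]
On an arbitrary open set, the kernel of the Dirichlet semigroup
$e^{t\zeta\Delta}$ is bounded in modulus by
$Ct^{-m/2}\exp(-\|x-x'\|^2/(Ct))$. This holds for all $t>0$, uniformly for
$\zeta$ in a compact subset of the open right half-plane
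\cite[Sec.~3.4]{Davies}. The spectrum of $A$ lies in that half-plane. For a
contour around it within the half-plane,
\[
e^{tA\Delta}=\frac1{2\pi i}\oint(\zeta I-A)^{-1}e^{t\zeta\Delta}\,d\zeta,
\]
as one checks on each Dirichlet mode. Let $G_t$ be the heat kernel of
$\R^m$. It follows that $\|e^{tA\Delta}z\|\le C_1G_{\beta t}*\|z\|$
pointwise, for some $C_1,\beta>0$. Insert this bound into the
Dyson--Phillips series for the perturbation $B$, and use
$G_s*G_t=G_{s+t}$. We obtain
\[
\|(T(t)z)(x)\|\le C_1e^{C_1\|B\|_{L^\infty}t}\,(G_{\beta t}*\|z\|)(x).
\]
Since $G_{\beta t}\in L^2(\R^m)$, the operator $T(t)$ maps $L^2$ into
$L^\infty$ for $t>0$.

\end{document}
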